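\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\Jlin}{J_{\mathrm{lin}}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}

\title{The Advantage over Linear Control that Interval Reachability\\ Can Certify for Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common form of interval reachability verifies a neural network controller by partitioning the state space and replacing the network on each cell with componentwise affine bounds. This paper asks how much better than linear feedback the resulting guarantee can be. We consider linear time-varying plants with symmetric convex uncertainty sets and a worst-case peak criterion. Let $M\ge2$ be the number of sequences of cells that the analysis allows. For every network, whatever its size or training, we show that a linear controller attains the certified performance up to a factor $O(\log^3M)$, independently of the dimension and the horizon. If there is no disturbance, or if the number of partitioning rounds is bounded, the factor is $O(\log^2M)$, and it is $O(\log n\sqrt{\log M})$ for box uncertainty in dimension $n$. The order $\log^2M$ is attained by a switched affine controller, and the exponent $1/2$ is optimal already for ReLU networks.

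We deduce that merging cells and partitioning them again is exponentially more powerful than refining them. On a family of discrete-time, time-varying plants, re-partitioning certifies an advantage of $n^{1/2-\varepsilon}$ over all linear controllers with $O_\varepsilon(n\log n)$ verifier calls. Without merging, the same guarantee requires $\exp(n^{1-\varepsilon})$ cells, no matter which controller is used.
\end{abstract}

\section{Introduction}

A neural network is placed in a feedback loop in the hope that it will outperform a classical design. Even for a linear plant this hope is reasonable, because the best response to bounded uncertainty under peak constraints is in general nonlinear. In a safety-critical system, however, the performance that counts is the performance that can be verified. When verification fails, the designer can tighten the network bounds, use more partitions, or retrain the network so that it is easier to analyze. One would like to know how much these remedies can achieve together. For a given verification budget, and with complete freedom in choosing the network, how large an advantage over linear control can be certified?

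\paragraph*{Related works.}
Our starting point is the framework of \citet{JHC23}. It inserts the affine bounds of CROWN \citep{Zhang18} into a mixed monotone embedding system, and its authors leave open how the verification algorithm affects the tightness of the result. Their algorithm merges all cells into one box and partitions that box again at each step. This distinguishes it from methods that partition the initial set \citep{Everett21,Xiang21} and from later adaptive refinement trees \citep{HJC23}. Branch-and-bound for feedback loops remains an active subject \citep{AKB26}. The limits of convex relaxations have been studied for isolated networks, in terms of tightness \citep{Salman19}, expressivity \citep{Baader24}, and partition complexity \citep{Mao24}.

The comparison of nonlinear and linear controllers for linear plants goes back to $\ell_1$ optimal control. Controllers that are differentiable at the equilibrium do not improve the optimal peak-to-peak gain \citep{DS92}, while general nonlinear controllers can \citep{Stoorvogel95}. Recently, \citet{CE26} separated a ReLU controller from all admissible finite-order linear controllers on a constrained scalar plant. In adjustable robust optimization, affine policies can lose a factor close to the square root of the dimension \citep{BG12}. The piecewise affine policies of \citet{BEG20} have better guarantees on several uncertainty sets and use exponentially many pieces, and \citet{SGW20} optimize policies with a prescribed number of pieces. Closest in spirit to this paper, \citet{EG18} construct instances on which polynomially many \emph{constant} pieces are not much better than one. We are not aware of an earlier bound, valid on every symmetric instance, that limits the benefit of $M$ \emph{affine} pieces to a power of $\log M$.

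\paragraph*{Contributions.}
We study linear plants with symmetric convex uncertainty and a worst-case peak criterion, and analyses that use the controller only through componentwise affine bounds on cells. First, we observe that such an analysis also certifies a switched affine controller (Proposition~\ref{prop:cert}). Second, we prove a geometric theorem that replaces $M$ affine liftings by one linear lifting at a cost of $O(\log^2M)$ (Theorem~\ref{thm:lift}). Third, we make this construction causal. The certified advantage over linear control is then polylogarithmic in the number $M$ of paths through the cells, in continuous or discrete time and over any finite horizon (Theorem~\ref{thm:main}). Finally, we show that the exponents of $\log M$ are optimal in the disturbance-free case, and that re-partitioning can be exponentially cheaper than every merge-free analysis of every controller (Theorems~\ref{thm:sharp} and~\ref{thm:merge}).

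\section{Notation and Mathematical Preliminaries}

Inequalities between vectors are componentwise, $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. The letter $c$ denotes an absolute constant whose value may change. A \emph{symmetric body} is a nonempty compact convex set $\Omega\subset\real^n$ with $\Omega=-\Omega$. It may have empty interior, and it is the unit ball of a norm $\|\cdot\|_\Omega$ on its linear span. For $\theta\in\{1,2\}$ and $\tau\ge1$, we say that $\Omega$ has \emph{type $\theta$ with constant $\tau$} if
\begin{equation}\label{eq:type}
\E\Big\|\sum\nolimits_j t_jx_j\Big\|_\Omega\le\tau\Big(\sum\nolimits_j\|x_j\|_\Omega^\theta\Big)^{1/\theta}
\end{equation}
for every finite family $(x_j)$ in the span of $\Omega$, where the $t_j$ are independent standard Gaussians. Every symmetric body has type $1$ with $\tau=1$, and every centered ellipsoid has type $2$ with $\tau=1$.

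A \emph{zonoid} is a Hausdorff limit of sets of the form $G[-1,1]^N$, with $G$ a matrix. Centered boxes and ellipsoids are zonoids, and the class is closed under linear maps, Minkowski sums, and limits. By a theorem of \citet{Talagrand90}, for each zonoid $\Omega\subset\real^n$ there is a matrix $G$ with $N\le cn\log(2n)$ columns such that $G[-1,1]^N\subseteq\Omega\subseteq G[-2,2]^N$. We use the following standard consequence.

\begin{lemma}[Type of zonoids]\label{lem:zonoid}
Every zonoid in $\real^n$ has type $2$ with a constant satisfying $\tau^2\le c\log(2n)$.
\end{lemma}
\begin{proof}
Write $x_j=G\xi_j$ with $\|\xi_j\|_\infty\le2\|x_j\|_\Omega$. Then $\|\sum t_jx_j\|_\Omega\le\|\sum t_j\xi_j\|_\infty$. The right side is the largest modulus of $N$ centered Gaussians of variance at most $4\sum\|x_j\|_\Omega^2$. Its mean is therefore at most $2\sqrt{2\log(2N)}\,(\sum\|x_j\|_\Omega^2)^{1/2}$.
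\end{proof}

\section{Problem Statement}

The plant is the linear time-varying system
\begin{equation}\label{eq:plant}
\delta x=A(t)x+B(t)u+C(t)w,\qquad x(0)\in\mathcal X_0,\quad w(t)\in\mathcal W,
\end{equation}
with $x\in\real^n$, $u\in\real^p$, and $w\in\real^q$. In continuous time, $\delta x=\dot x$ and $t\in[0,T]$. In discrete time, $\delta x(t)=x(t+1)$ and all times are integers. All time-varying coefficients and signals are bounded and measurable. The sets $\mathcal X_0$ and $\mathcal W$ are symmetric bodies.

We measure a state-input trajectory $z=(x,u)$ by
\[
\|z\|=\sup\nolimits_{0\le t\le T}|z(t)|_t,
\]
where the $|\cdot|_t$ are seminorms on $\real^{n+p}$, uniformly bounded by a multiple of the Euclidean norm. In discrete time, $|\cdot|_T$ depends only on the state. Symmetric safe tubes, actuator limits, and goal sets can all be written as $\|z\|\le\gamma$.

A \emph{linear controller} has the form $u(t)=K(t)x(t)+\sum_{l:\,s_l\le t}K_l(t)x(s_l)$, for finitely many sampling times $s_l$. In discrete time, this includes every causal linear state feedback. Our benchmark is
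\[
\Jlin=\inf_{\text{linear controllers}}\ \sup_{x(0),\,w}\|z\|.
\]
The next definition isolates what we need from a partitioned reachability analysis.

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} is a finite directed graph whose vertices are called \emph{cells}. A cell $\nu$ has a start time $s_\nu$ and an end time $t_\nu$ with $0\le s_\nu<t_\nu\le T$, a set $P_\nu\subseteq\real^n$, and an affine law $u=K_\nu(t)x+\kappa_\nu(t)$. An edge $\nu\to\nu'$ is allowed only if $s_{\nu'}=t_\nu$.

The \emph{execution} for $(x(0),w)$ starts in a cell with $s_\nu=0$ and $x(0)\in P_\nu$. It applies the law of the current cell on $[s_\nu,t_\nu)$, and also at $T$ if $t_\nu=T$. If $t_\nu<T$, it moves to a successor $\nu'$ with $x(t_\nu)\in P_{\nu'}$. Ties are broken by a fixed order of the cells. The certificate has \emph{level} $\gamma>0$ if the required cell always exists and all executions satisfy $\|z-z^\circ\|\le\gamma$ for one reference signal $z^\circ$.
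\end{definition}

We write $M$ for the number of \emph{paths}, meaning directed paths from a cell that starts at $0$ to a cell that ends at $T$. We write $r$ for the number of \emph{rounds}, meaning distinct start times. A certificate is \emph{merge-free} if every cell has at most one predecessor. In that case $M$ is at most the number of cells. Partitions of the initial set and refinement trees are merge-free. Re-partitioning into $D$ cells in each of $r$ rounds gives $M\le D^r$.

The \emph{certified advantage} is the ratio $\Jlin/\gamma$. Our goal is to determine how large it can be in terms of $M$.

\section{Certificates from embedding systems}

Let $\ON:\real^n\to\real^p$ be any controller. Given a box, a verifier such as CROWN returns coefficients for which
\begin{equation}\label{eq:crown}
\ul Ay+\ul b\le\ON(y)\le\ol Ay+\ol b\qquad\text{for all $y$ in the box.}
\end{equation}
Interval bound propagation \citep{Gowal19} is the case $\ul A=\ol A=0$. Consider a moving box $[\ul x(t),\ol x(t)]$ on which \eqref{eq:crown} holds with bounded measurable coefficients. In continuous time, we say that the box is \emph{propagated through the affine bounds} if its endpoints are absolutely continuous and, for almost every $t$ and every $i\in[n]$,
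\begin{equation}\label{eq:face}
\dot{\ul x}_i\le(Ay+Bu+Cw)_i\ \text{ if }y_i=\ul x_i,\qquad
\dot{\ol x}_i\ge(Ay+Bu+Cw)_i\ \text{ if }y_i=\ol x_i,
\end{equation}
whenever $y\in[\ul x,\ol x]$, $w\in\mathcal W$, and $\ul Ay+\ul b\le u\le\ol Ay+\ol b$. In discrete time, we require instead that the next box contain $Ay+Bu+Cw$ for all such $y,u,w$.

The embedding functions $E^{\mathrm G}$ and $E^{\mathrm H}$ of \citet{JHC23} satisfy \eqref{eq:face}, because they evaluate a decomposition function on an input interval that contains every such $u$ on the relevant face. Their function $E^{\mathrm{Lin}}$, with the offsets $\ul b,\ol b$ included, takes the extreme values of the right sides of \eqref{eq:face} over a disturbance box, so it satisfies \eqref{eq:face} too.

\begin{proposition}[Reachability runs are certificates]\label{prop:cert}
Consider a run that covers $\mathcal X_0$ by finitely many boxes, propagates each box through the affine bounds, and at finitely many times replaces some boxes by finitely many new boxes that cover them. Suppose that $|(y,u)-z^\circ(t)|_t\le\gamma$ for all $t$, all $y$ in a current box, and all $u$ between its affine bounds at $y$. Then there is a certificate of level $\gamma$ with one cell for each propagated box, and an edge from each replaced box to each box used to cover it.
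\end{proposition}
\begin{proof}
Let $P_\nu$ be the box at its start time, and let the law of $\nu$ be the lower bound $u=\ul A(t)x+\ul b(t)$. By \eqref{eq:crown}, this input lies between the affine bounds at every point of the box. It suffices to show that a trajectory under this law that starts in the box remains in it. In discrete time this is immediate.

In continuous time we use the usual comparison argument. Put $f(t,y)=Ay+B(\ul Ay+\ul b)+Cw(t)$. Let $y(t)$ be the point of the box nearest to $x(t)$, and let $V=\frac12\|x-y\|_2^2$. If $x_i>\ol x_i$, then $y_i=\ol x_i$ and $\dot{\ol x}_i\ge f_i(t,y)$, and the symmetric statement holds if $x_i<\ul x_i$. Hence, almost everywhere,
\[
\dot V\le(x-y)^\top\big(f(t,x)-f(t,y)\big)\le2\|A+B\ul A\|_2\,V.
\]
Since $V$ starts at zero, Gr\"onwall's inequality gives $V\equiv0$.
\end{proof}

\begin{remark}[Scope]
Sub-boxes that share one set of valid affine bounds can be counted as one cell, since they have the same law. The proposition does not cover the local function $E^{\mathrm L}$ of \citet{JHC23}, which uses different bounds on different faces. Nor does it cover methods that use more than componentwise affine bounds, such as an exact mixed-integer encoding of the loop.
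\end{remark}

\section{From piecewise affine liftings to linear liftings}

A controller assigns to each state a trajectory that starts there. In other words, it lifts the map that sends a trajectory to its initial state. This section treats liftings in the abstract.

\begin{theorem}[Linearization of liftings]\label{thm:lift}
Let $\Omega\subset\real^n$ be a symmetric body, let $Y$ be a real vector space with a seminorm $\|\cdot\|$, and let $Q:Y\to\real^n$ be linear. For $i\in[M]$, let $L_i:\real^n\to Y$ be linear with $QL_i=I$, and let $y_i\in\ker Q$. Suppose that
\begin{equation}\label{eq:cover}
\min\nolimits_{i\in[M]}\|L_ix+y_i\|\le1\qquad\text{for every }x\in\Omega.
\end{equation}
Then there is a linear map $L:\real^n\to Y$ with $QL=I$ and $\sup_{x\in\Omega}\|Lx\|\le\Lambda$, where one may take
\begin{enumerate}
\item\label{p:gen} $\Lambda=c\log^2(2M)$ for every $\Omega$;
\item\label{p:type} $\Lambda=c\,\tau^2\sqrt{\log(2M)}$ if $\Omega$ has type $2$ with constant $\tau$.
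\end{enumerate}
\end{theorem}

A lifting of large norm can satisfy \eqref{eq:cover} only on a thin set. We measure thinness by a determinant and select $O(\log M)$ directions, beyond which no direction makes most pieces much thinner. We repair each lifting along the selected directions, discard some of the liftings, and average the rest. The repair uses maximal-volume pivoting, as in \citet{GT01}. The discarding step is the exhaustion argument from the factorization theorem of \citet{Nikishin70}.

\begin{proof}
We prove both parts together. Suppose that $\Omega$ has type $\theta$ with constant $\tau\ge1$, and set
\[
k=\lceil8\log(2M)\rceil,\qquad\rho=2\tau k^{1/\theta}.
\]
Replacing $Y$ by the span of the $y_i$ and the ranges of the $L_i$, we may assume that it is finite-dimensional. Then the set $\mathcal B$ of linear functionals $\phi$ on $Y$ with $|\phi|\le\|\cdot\|$ is compact, and $\|y\|=\max_{\phi\in\mathcal B}\phi(y)$.

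\emph{Step 1: a potential.} Let $S=(x_1,\dots,x_s)$ be a tuple of points of $\Omega$. Call a row vector in $\real^s$ \emph{admissible} for $(i,S)$ if it is of one of two kinds:
\begin{enumerate}[label=(\alph*)]
\item its Euclidean norm is at most $1$;
\item it equals $\rho^{-1}\big(\phi(L_ix_1),\dots,\phi(L_ix_s)\big)$ for some $\phi\in\mathcal B$.
\end{enumerate}
Let $\Delta_i(S)$ be the maximum of $|\det F|$ over $s\times s$ matrices $F$ with admissible rows, with $\Delta_i(\emptyset)=1$. The identity matrix shows that $\Delta_i(S)\ge1$. Define $\Phi(S)=\sum_i1/\Delta_i(S)$, so that $\Phi(\emptyset)=M$. We claim that
\begin{equation}\label{eq:potential}
\Phi(S)\ge1/2\qquad\text{whenever }s\le k.
\end{equation}
Let $t$ be a standard Gaussian vector in $\real^s$ and put $x(t)=\rho^{-1}\sum_jt_jx_j$. By \eqref{eq:type} and Markov's inequality, $x(t)\in\Omega$ with probability at least $1/2$. By \eqref{eq:cover}, the probabilities of the events $\mathcal A_i=\{\|L_ix(t)+y_i\|\le1\}$ therefore sum to at least $1/2$.

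It remains to show that $\Prob(\mathcal A_i)\le1/\Delta_i(S)$. Take a maximizing matrix $F$, assign a kind to each of its rows, and let $F'$ consist of the $m$ rows of kind (b). The other rows have length at most $1$, so the Hadamard--Fischer inequality gives $\Delta_i(S)\le\det(F'F'^\top)^{1/2}$. If $m=0$, then $\Delta_i(S)=1$ and there is nothing to prove. Otherwise, on $\mathcal A_i$ the Gaussian vector $F't$ lies in a fixed translate of $[-1,1]^m$. Bounding its density gives
\[
\Prob(\mathcal A_i)\le\frac{2^m}{(2\pi)^{m/2}\det(F'F'^\top)^{1/2}}\le\frac1{\Delta_i(S)},
\]
which proves \eqref{eq:potential}.

Starting from the empty tuple, append a point of $\Omega$ whenever doing so multiplies $\Phi$ by at most $7/8$. Since $(7/8)^kM<1/2$, this stops at a tuple $S=(x_1,\dots,x_s)$ with $s<k$ and
\begin{equation}\label{eq:stop}
\Phi(S,x)>\tfrac78\Phi(S)\qquad\text{for every }x\in\Omega.
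\end{equation}
Fix this $S$, and define a probability measure on $[M]$ by $\mu_i=1/(\Delta_i(S)\Phi(S))$.

\emph{Step 2: repairing each lifting.} Fix $i$ and a maximizing matrix $F$ for $(i,S)$, together with the kinds and functionals of its rows. For $x\in\real^n$, define $f(x)\in\real^s$ as follows. Its entry is $0$ in a row of kind (a), and is $\rho^{-1}\phi(L_ix)$ in a row of kind (b) with functional $\phi$. Put
\[
\lambda_i(x)=F^{-1}f(x),\qquad
g_i(x)=\max\Big\{\|\lambda_i(x)\|_2,\ \rho^{-1}\Big\|L_i\Big(x-\sum\nolimits_j\lambda_{ij}(x)x_j\Big)\Big\|\Big\}.
\]
The map $\lambda_i$ is linear, so $g_i$ is a seminorm on $\real^n$. If $s=0$, the terms involving $\lambda_i$ are absent.

For $x\in\Omega$, the rows of $[\,F\ \ f(x)\,]$ are admissible for the extended tuple $(S,x)$. If we add a last row $h$, the Schur complement formula shows that the determinant is $(\det F)\,hv$, where $v$ is the column $(-\lambda_i(x),1)$. The best $h$ of kind (a) gives $|hv|=\|v\|_2$. The best $h$ of kind (b) gives the second term in $g_i(x)$. Thus
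\[
\Delta_i(S,x)\ge\Delta_i(S)\max\{1,g_i(x)\}.
\]
Together with \eqref{eq:stop}, this yields $\sum_i\mu_i/\max\{1,g_i(x)\}>7/8$, and hence
\begin{equation}\label{eq:measure}
\mu\{i:g_i(x)>2\}\le1/4\qquad\text{for every }x\in\Omega.
\end{equation}
By \eqref{eq:cover}, there are $z_j\in Y$ with $Qz_j=x_j$ and $\|z_j\|\le1$. Define the linear maps
\[
R_ix=L_i\Big(x-\sum\nolimits_j\lambda_{ij}(x)x_j\Big)+\sum\nolimits_j\lambda_{ij}(x)z_j.
\]
They satisfy
\begin{equation}\label{eq:repair}
QR_i=I,\qquad\|R_ix\|\le(\rho+\sqrt k)\,g_i(x)\le3\tau k^{1/\theta}g_i(x).
\end{equation}

\emph{Step 3: discarding liftings.} The estimate \eqref{eq:measure} does not control the mean of $g_i(x)$, so we cannot average yet. Call a nonempty set $E\subseteq[M]$ \emph{bad} if some $x_E\in\Omega$ satisfies
\[
g_i(x_E)>32\tau\,\mu(E)^{-1/\theta}\qquad\text{for all }i\in E.
\]
Let $(E_l)$ be a maximal family of pairwise disjoint bad sets, and let $E_*$ be its union. With independent standard Gaussians $t_l$, consider
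\[
\xi=\frac1{4\tau}\sum\nolimits_lt_l\,\mu(E_l)^{1/\theta}x_{E_l}.
\]
By \eqref{eq:type}, $\E\|\xi\|_\Omega\le1/4$, so $\Prob(\xi\notin\Omega)\le1/4$. For $i\in E_l$, choose a linear functional $\chi$ with $|\chi|\le g_i$ and $\chi(x_{E_l})=g_i(x_{E_l})$. Then $\chi(\xi)$ is a centered Gaussian with standard deviation at least $8$, so
\[
\Prob(g_i(\xi)\le2)\le\Prob(|\chi(\xi)|\le2)\le\frac{4}{8\sqrt{2\pi}}<\frac14.
\]
Consequently, for each $i\in E_*$, the event $\{\xi\in\Omega,\ g_i(\xi)>2\}$ has probability at least $1/2$. Summing with weights $\mu_i$ and using \eqref{eq:measure} gives $\mu(E_*)/2\le1/4$. The set
\[
\mathcal I=\{i\notin E_*:\mu_i\ge1/(4M)\}
\]
therefore has $\mu(\mathcal I)\ge1/4$. By maximality, it has no bad subset.

\emph{Step 4: averaging.} Define $L=\mu(\mathcal I)^{-1}\sum_{i\in\mathcal I}\mu_iR_i$, so that $QL=I$. Fix $x\in\Omega$ and list $\mathcal I$ as $i_1,i_2,\dots$ in order of nonincreasing $g_i(x)$. Put $m_l=\mu\{i_1,\dots,i_l\}$ and $m_0=0$. Since $\{i_1,\dots,i_l\}$ is not bad, $g_{i_l}(x)\le32\tau m_l^{-1/\theta}$. By \eqref{eq:repair},
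\[
\|Lx\|\le384\,\tau^2k^{1/\theta}\sum\nolimits_l(m_l-m_{l-1})\,m_l^{-1/\theta}.
\]
For part~\ref{p:gen}, take $\theta=\tau=1$. The sum is then at most $1+\log(1/m_1)\le1+\log(4M)$. For part~\ref{p:type}, take $\theta=2$. The sum is then at most $\int_0^1m^{-1/2}\,dm=2$.
\end{proof}

\begin{remark}[Comparison with the literature]
Two classical theorems apply under \eqref{eq:cover}. The plank theorem of \citet{Ball91} shows that one of the $L_i$ has norm at most $M$ on $\Omega$. The theorem of \citet{KS71}, in its dual form, gives a linear lifting of norm $O(\sqrt n)$. Theorem~\ref{thm:lift} replaces $M$ by $\log^2M$ in the first bound, at the price of constructing a new lifting. For ellipsoids, it replaces $n$ by $\log M$ in the second.
\end{remark}

\section{Certified performance of the closed-loop system}

Theorem~\ref{thm:lift} cannot be applied to the whole disturbance signal at once, because the repair step would not be causal. We apply it instead at a small number of well-chosen times.

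\begin{theorem}[Bound on the certified advantage]\label{thm:main}
Consider the plant \eqref{eq:plant}, in continuous or discrete time, with symmetric bodies $\mathcal X_0$ and $\mathcal W$. Suppose that it has a certificate of level $\gamma$ with $M$ paths and $r$ rounds. Let $\bar r=1$ if $\mathcal W=\{0\}$, and $\bar r=\min\{r,\log_2M\}$ otherwise. Then, for an absolute constant $c$,
\begin{enumerate}
\item\label{m:gen} $\Jlin\le\big(1+c\,\bar r\log^2(2M)\big)\gamma$;
\item\label{m:box} if $\mathcal X_0$ and $\mathcal W$ are zonoids, for instance boxes, then
$\Jlin\le\big(1+c\,\bar r\log(2n)\sqrt{\log(2M)}\big)\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: choosing the times.} We construct nested families of executions $\mathcal E_0\supseteq\mathcal E_1\supseteq\cdots$. Let $\sigma_0=0$, and let $\mathcal E_0$ contain all executions. If all executions in $\mathcal E_j$ follow the same path, stop and put $m=j$. Otherwise, let $\sigma_{j+1}$ be the first time at which two of them enter different cells. Group the paths used by $\mathcal E_j$ according to the cell entered at that time. There are at least two groups, so one of them contains at most half of these paths. Pick an execution of $\mathcal E_j$ whose path is in that group. Let $\mathcal E_{j+1}$ consist of all executions with the same initial state and the same disturbance on $[0,\sigma_{j+1})$.

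The executions in $\mathcal E_{j+1}$ enter the same cells at all times up to and including $\sigma_{j+1}$. Hence $0\le\sigma_1<\sigma_2<\cdots$, and the number of paths in use is at least halved at each stage. It follows that $m\le\min\{r,\log_2M\}$. If $\mathcal W=\{0\}$, fixing the initial state leaves one execution, so $m\le1$. In both cases $m\le\bar r$.

\emph{Step 2: the response between these times.} Put $I_j=[\sigma_j,\sigma_{j+1})$ for $j<m$, and $I_m=[\sigma_m,T]$. On $I_j$, all executions in $\mathcal E_j$ use the same affine law. Denote its gain by $K_j(t)$, and let $e_j$ solve
\[
\delta e_j=(A+BK_j)e_j+Cw,\qquad e_0(0)=x(0),\qquad e_j(\sigma_j)=0\quad(j\ge1).
\]
On $I_j$, every execution in $\mathcal E_j$ equals one fixed trajectory plus $(e_j,K_je_j)$. Reverse the sign of $w$ on $I_j$, and also the sign of $x(0)$ if $j=0$. This gives another execution in $\mathcal E_j$ and reverses the sign of $e_j$. Both executions are within $\gamma$ of $z^\circ$, so
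\begin{equation}\label{eq:within}
\big|(e_j(t),K_j(t)e_j(t))\big|_t\le\gamma\qquad\text{for all }t\in I_j.
\end{equation}
This holds for all admissible $x(0)$ and $w$, since $\mathcal E_j$ does not restrict the data on which $e_j$ depends.

\emph{Step 3: the later response.} For $j<m$, let $\Omega_j$ be the set of possible values of $e_j(\sigma_{j+1})$. If $\sigma_1=0$, then $\Omega_0=\mathcal X_0$. As a reachable set of a linear system, $\Omega_j$ is a symmetric body. It is a sum or integral of linear images of $\mathcal X_0$ and $\mathcal W$, so it is a zonoid when they are. The states of $\mathcal E_j$ at time $\sigma_{j+1}$ form a translate $\bar x+\Omega_j$.

Let $Y$ be the space of state-input trajectories of \eqref{eq:plant} on $[\sigma_{j+1},T]$ with $w=0$ and arbitrary initial state. Give it the seminorm $\sup_{t\ge\sigma_{j+1}}|z(t)|_t$, and let $Qz=x(\sigma_{j+1})$. For $\xi\in\Omega_j$, some execution in $\mathcal E_j$ reaches $\bar x+\xi$ and has $w=0$ afterwards. Let $z_\xi\in Y$ be its remaining part, so that $\|z_\xi-z_0\|\le2\gamma$.

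Under the laws of a fixed path $i$, the undisturbed trajectory from $\bar x+\xi$ is an affine function of $\xi\in\real^n$. Write it as $z_0+L_i\xi+y_i$. Then $QL_i=I$ and $Qy_i=0$. Since $z_\xi$ follows some path, $\min_i\|L_i\xi+y_i\|\le2\gamma$ on $\Omega_j$. Theorem~\ref{thm:lift}, applied with the seminorm divided by $2\gamma$, gives a linear map $L^{(j)}:\real^n\to Y$ with
\begin{equation}\label{eq:after}
QL^{(j)}=I,\qquad\sup\nolimits_{\xi\in\Omega_j}\|L^{(j)}\xi\|\le2\gamma\Lambda.
\end{equation}

\emph{Step 4: the linear controller.} On $I_j$, the controller holds vectors $\xi_0,\dots,\xi_{j-1}$ and applies
\[
u=\hat u_j+K_j(x-\hat x_j),\qquad\text{where }(\hat x_j,\hat u_j)=\sum\nolimits_{l<j}L^{(l)}\xi_l.
\]
At time $\sigma_{j+1}$ it stores $\xi_j=x(\sigma_{j+1})-\hat x_j(\sigma_{j+1})$. This is a linear controller with sampling times $\sigma_1,\dots,\sigma_m$.

The pair $(\hat x_j,\hat u_j)$ solves the undisturbed plant. Moreover, $QL^{(j-1)}=I$ gives $\hat x_j(\sigma_j)=x(\sigma_j)$ for $j\ge1$. Therefore $x-\hat x_j=e_j$ on $I_j$, and $\xi_j\in\Omega_j$. On $I_j$ we obtain
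\[
z=(e_j,K_je_j)+\sum\nolimits_{l<j}L^{(l)}\xi_l.
\]
By \eqref{eq:within} and \eqref{eq:after}, $\|z\|\le(1+2m\Lambda)\gamma$. Part~\ref{m:gen} now follows from Theorem~\ref{thm:lift}\ref{p:gen}. Part~\ref{m:box} follows from Theorem~\ref{thm:lift}\ref{p:type} and Lemma~\ref{lem:zonoid}.
\end{proof}

\begin{remark}
Let $\Gamma$ denote either factor multiplying $\gamma$ in Theorem~\ref{thm:main}.
\begin{enumerate}
\item \textbf{(Safety)} If a network is certified to satisfy $\|z\|\le\gamma$, then the linear controller in the proof satisfies the same specification for the uncertainty sets $\mathcal X_0/\Gamma$ and $\mathcal W/\Gamma$.
\item \textbf{(Interval widths)} Suppose that a run as in Proposition~\ref{prop:cert} reports state and input intervals whose widths are bounded away from zero. Take $z^\circ$ to be their midpoint, and weight each coordinate by the inverse of its half-width. Then one linear controller has exact reachable intervals at most $\Gamma$ times as wide, in every coordinate and at every time. Uncertainty sets with other centers reduce to our setting by subtracting one trajectory of the plant.
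\item \textbf{(Role of the verifier)} The factor $\Gamma$ does not depend on the network or on how tight its affine bounds are. It therefore also limits optimal affine bounds, and any training method aimed at these certificates. Since $\bar r\le\log_2(2M)$, a merge-free certificate with a large advantage $G$ has at least $\exp(G^{1/3}/c)$ cells, on every plant of the form \eqref{eq:plant}.
\item \textbf{(Constants)} The constants are large and have not been optimized. The theorem describes scaling and is not informative for small benchmarks.
\end{enumerate}
\end{remark}

\section{Sharpness and the power of re-partitioning}

We now give two families of discrete-time plants with $\mathcal W=\{0\}$. The first matches Theorem~\ref{thm:main}\ref{m:gen}. The second matches the exponent in Theorem~\ref{thm:main}\ref{m:box} and shows what merging achieves.

\subsection{A one-step plant}

\begin{theorem}[The order $\log^2M$ is attained]\label{thm:sharp}
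For every sufficiently large integer $\ell$, there is a plant with $T=1$, $\mathcal W=\{0\}$, and a symmetric polytope $\mathcal X_0$ that has a one-round certificate with $M=2^{12\ell}$ cells and $\Jlin/\gamma\ge(\log_2M)^2/576$.
\end{theorem}
\begin{proof}
Let $n=16^\ell$, so that $M=n^3$. Let $U$ be an orthogonal Hadamard matrix of order $n$, with entries $\pm n^{-1/2}$. With $e_j$ the standard basis vectors, take
\[
x(1)=U^\top(x(0)-u(0)),\qquad\mathcal X_0=\operatorname{conv}\{\pm e_j,\pm Ue_j:j\in[n]\},
\]
and $\|z\|=\max\{\|u(0)\|_\infty,\|x(1)\|_\infty\}$. For a linear controller $u=Kx$, the diagonal entries of $K$ and $U^\top(I-K)U$ sum to $n$. One of these $2n$ entries is at least $1/2$. The corresponding initial state $e_j$ or $Ue_j$ shows that $\Jlin\ge1/2$.

The certificate uses random diagonal gains with heavy tails. Let $d$ equal $2^l/\ell$ with probability $2^{-l}$ for $l=2,\dots,\ell+1$, and let $d=0$ otherwise. Then
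\[
\E d=1,\qquad0\le d\le2^\ell,\qquad\Prob(d>s)\le\min\{1/2,\ 2/(s\ell)\}\quad(s>0).
\]
Let $K_1,\dots,K_M$ be diagonal matrices whose diagonal entries are independent copies of $d$. We show that two properties hold with probability tending to one as $\ell\to\infty$.

First, all entries of all the matrices $U^\top(I-K_i)U$ have modulus at most $\ell^{-2}$. Each entry is an average of $n$ independent centered variables whose ranges have length at most $2^\ell$. By Hoeffding's inequality, the failure probability is at most $2n^5\exp(-2\cdot4^\ell/\ell^4)$.

Second, for every $\alpha$ with $\|\alpha\|_1\le1$, some $i$ satisfies $\|K_i\alpha\|_\infty\le\ell^{-2}$. For fixed $i$ and $\alpha$, coordinate $j$ violates this with probability $q_j\le\min\{1/2,2\ell|\alpha_j|\}$. Since $1-q\ge4^{-q}$ on $[0,1/2]$, no coordinate violates it with probability at least $4^{-2\ell}=1/n$. The condition depends on $\alpha$ only through the largest value of $d$ allowed in each coordinate, so there are at most $(\ell+1)^n$ distinct conditions. The failure probability is at most $(\ell+1)^ne^{-n^2}$.

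Fix matrices with both properties. Each $x\in\mathcal X_0$ has the form $\alpha+U\beta$ with $\|\alpha\|_1,\|\beta\|_1\le1$. Choose $i$ for this $\alpha$. Since $2^\ell n^{-1/2}=2^{-\ell}$,
\begin{align*}
\|K_ix\|_\infty&\le\|K_i\alpha\|_\infty+\|K_iU\beta\|_\infty\le\ell^{-2}+2^{-\ell},\\
\|U^\top(I-K_i)x\|_\infty&\le\|U^\top(I-K_i)\alpha\|_\infty+\|U^\top(I-K_i)U\beta\|_\infty\le2^{-\ell}+\ell^{-2}.
\end{align*}
Let $P_i$ be the set on which both left sides are at most $\gamma=2\ell^{-2}$. For $\ell\ge4$ these sets cover $\mathcal X_0$. With the laws $u=K_ix$, they form a certificate of level $\gamma$, and $\Jlin/\gamma\ge\ell^2/4$.
\end{proof}

This certificate describes a switched controller, which may be discontinuous. We do not claim that it arises from bounds on a continuous network. The next one does.

\subsection{A plant on which merging is essential}

By \emph{re-partitioning} we mean the following discrete-time form of Algorithm~1 of \citet{JHC23}. At each step, take the smallest box containing all current boxes and divide it uniformly into $D$ boxes, cutting only the coordinates that the network reads. On each of them, call the verifier, convert its bounds into an interval for $u$, and apply the plant by interval arithmetic.

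Call a verifier \emph{consistent} if, for each fixed network, the width of this interval tends to zero with the widths of the coordinates that the network reads, uniformly on bounded sets. Interval bound propagation and CROWN are consistent on ReLU networks.

\begin{theorem}[Exponential advantage of re-partitioning]\label{thm:merge}
Fix $\varepsilon\in(0,1/2)$ and a consistent verifier. There are an integer $D$ and a ReLU network $\psi$ with the following property. For infinitely many $n$, there is a discrete-time, time-varying linear plant with $\mathcal X_0=[-1,1]^n$, $\mathcal W=\{0\}$, $\|z\|=\max_t\|x(t)\|_\infty$, and horizon $T\le n\log n$, such that
\begin{enumerate}
\item\label{s:up} for the controller that applies $\psi$ to a fixed set of coordinates, re-partitioning gives a certificate of level $1$ using $DT$ verifier calls;
\item\label{s:lin} $\Jlin\ge n^{1/2-\varepsilon}$;
\item\label{s:low} every merge-free certificate of level $1$, for any controller, has at least $\exp(n^{1-\varepsilon})$ cells.
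\end{enumerate}
\end{theorem}
\begin{proof}
Choose an integer $a$ such that $b=16a$ satisfies $b\ge64^{3/\varepsilon}$. We first find $H\in\{\pm1\}^{a\times b}$ with
\begin{equation}\label{eq:kashin}
\|H^\top y\|_1\ge3a\|y\|_2\qquad\text{for all }y\in\real^a.
\end{equation}
This is a standard estimate of the type introduced by \citet{Kashin77}, and we recall its proof. Let the columns $h_l$ of $H$ have independent random signs as entries. For a unit vector $y$, Khintchine's inequality gives $\E|h_l^\top y|\ge1/\sqrt2$ \citep{Szarek76}. Symmetrization and contraction \citep[Lemmas 26.2 and 26.9]{SSBD14} give, with further independent signs $\epsilon_l$,
\[
\E\sup_{\|y\|_2=1}\big(\E\|H^\top y\|_1-\|H^\top y\|_1\big)\le2\,\E\Big\|\sum\nolimits_l\epsilon_lh_l\Big\|_2\le2\sqrt{ab}=8a.
\]
Since $16a/\sqrt2-8a>3a$, some $H$ satisfies \eqref{eq:kashin}.

Put $Q=H/\sqrt a$. By \eqref{eq:kashin}, $\frac13\|Q^\top y\|_1\ge\|y\|_1$ for all $y$. Comparing support functions gives $Q[-\frac13,\frac13]^b\supseteq[-1,1]^a$. Choose a preimage in $[-\frac13,\frac13]^b$ for each vertex of $[-1,1]^a$, and interpolate on a triangulation with these vertices. This gives a continuous piecewise affine map $\psi$ with
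\[
Q\psi(\xi)=\xi,\qquad\|\psi(\xi)\|_\infty\le1/3\qquad\text{for }\xi\in[-1,1]^a.
\]
Extend $\psi$ to $\real^a$ by clipping its argument. Every continuous piecewise affine map with finitely many pieces is a ReLU network \citep{Arora18}, and so is $\psi$.

Let $P:\real^b\to\real^a$ keep the first $a$ coordinates, and let $Q^\dagger$ be a right inverse of $Q$. The basic update of a block $v\in\real^b$, with input $u\in\real^b$, is
\begin{equation}\label{eq:gadget}
v^+=Q^\dagger Pv+(I-Q^\dagger Q)u.
\end{equation}
For every $u$ we have $Qv^+=Pv$. If $\|v\|_\infty\le1$ and $u=\psi(Pv)$, then $v^+=\psi(Pv)$.

Let $n=b^m$, and index the state by the grid $[b]^m$. The plant makes $m$ sweeps. Sweep $l$ visits the $b^{m-1}$ grid lines parallel to axis $l$, one per time step. It applies \eqref{eq:gadget} to the current line and leaves the other entries unchanged. After each step, the plant permutes the coordinates so that the next line occupies the first $b$ positions. Thus $T=mb^{m-1}\le n\log n$, and $\ON(x)=\psi(x_1,\dots,x_a)$ is a time-invariant controller.

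For part~\ref{s:up}, suppose that the current boxes lie in $[-1,1]^n$. Divide each of the first $a$ sides of their hull into $N$ equal parts. On each resulting box, the interval evaluation of \eqref{eq:gadget} contains a point of $[-\frac13,\frac13]^b$. By consistency, its width is at most $2/3$ once $N$ is large enough, independently of $m$. It therefore lies in $[-1,1]^b$. The other coordinates are only permuted, so all new boxes lie in $[-1,1]^n$. Induction and Proposition~\ref{prop:cert} give the claim with $D=N^a$.

For part~\ref{s:lin}, let $x^{(l)}$ be the state after sweep $l$, indexed by the original grid. Write $Q_l$ and $P_l$ for $Q$ and $P$ acting along axis $l$. Whatever the inputs are, $Q_lx^{(l)}=P_lx^{(l-1)}$. Maps along different axes commute, so
\[
Q^{\otimes m}x^{(m)}=P^{\otimes m}x^{(0)}.
\]
Under a linear controller, $x^{(m)}=Gx^{(0)}$ for a matrix $G$, and hence $Q^{\otimes m}G=P^{\otimes m}$. Every entry of $Q^{\otimes m}$ has modulus $a^{-m/2}$. Summing the $(j,j)$ entries over $j\in[a]^m$ gives
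\[
a^m=\sum_{i\in[b]^m}\sum_{j\in[a]^m}(Q^{\otimes m})_{ji}G_{ij}\le a^{-m/2}\,b^m\max_i\sum_j|G_{ij}|.
\]
The largest absolute row sum of $G$ is the maximum of $\|x^{(m)}\|_\infty$ over $\mathcal X_0$. Therefore
\[
\Jlin\ge(a^{3/2}/b)^m=\sqrt n/64^m\ge n^{1/2-\varepsilon/3}.
\]

For part~\ref{s:low}, apply Theorem~\ref{thm:main}\ref{m:box} with $\gamma=1$ and $\bar r=1$. It gives
\[
n^{1/2-\varepsilon/3}\le1+c\log(2n)\sqrt{\log(2M)}.
\]
Hence $\log M\ge n^{1-\varepsilon}$ for all large $m$. A merge-free certificate has at least $M$ cells.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item \textbf{(Optimality of the exponent)} The certificate in part~\ref{s:up} has $\log M\le T\log D=O_\varepsilon(n\log n)$. The exponent $1/2$ of $\log M$ in Theorem~\ref{thm:main}\ref{m:box} therefore cannot be lowered, even if $\log(2n)$ is replaced by any fixed power of it.
\item \textbf{(Cost of verification)} Consider box uncertainty without disturbances, and a budget of $N\ge2$ cells. Without merging, $M\le N$ and the certified advantage is $O(\log(2n)\sqrt{\log N})$. With merging, $M\le2^N$ and the advantage is $O(\log(2n)\sqrt N)$. Theorem~\ref{thm:merge} shows that re-partitioning attains the latter bound up to an arbitrarily small power of $N$.
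\end{enumerate}
\end{remark}

\section{Conclusions}

For linear plants with symmetric convex uncertainty and a peak criterion, reachability through componentwise affine bounds can certify only an advantage over linear control that is polylogarithmic in the number of paths through its cells. Larger networks, different training, and tighter affine bounds do not remove this limit. Merging lets a small number of cells carry exponentially many paths, and on some plants this is the only way such an analysis can certify a large advantage efficiently.

Three questions remain open. We do not know whether the factor $\bar r$ is needed in the presence of disturbances, or whether the order $\log^2M$ can be attained by bounds on a continuous network. It would also be useful to have an analogous theorem for verifiers that bound several outputs jointly.

\end{document}
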